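# Differential privacy for log-concave mechanisms in any dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise added to a query result should be no larger than privacy demands. For real-valued queries and symmetric log-concave noise, Vinterbo (2022) gave a necessary and sufficient condition on the noise scale. Its extension to vector-valued queries was later withdrawn. We extend the condition to every log-concave noise, every dimension and every sensitivity norm. Each noise and norm determine a single density on the line whose condition guarantees $(\epsilon,\delta)$-differential privacy, at a scale within a factor $(1+\epsilon/2)/(1-\delta)$ of the smallest private one. We find the best possible factor as $\delta\to0$, and we characterize the cases in which nothing is lost. We then determine exactly when the withdrawn extension holds. Finally, for each $1<p<2$ we construct noise with independent coordinates for which the one-dimensional condition is necessary and sufficient under $p$-norm sensitivity in every dimension. No such noise exists for $p>2$.

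## 1 INTRODUCTION

Statistics computed from personal records can disclose those records, even if the database itself stays secret. Differential privacy (Dwork et al., 2006a,b) limits this disclosure by bounding the influence of any one record on the distribution of what is released. The simplest way to achieve it is to add noise to the query result. Since accuracy falls as the noise grows, one wants the smallest scale that is private.

Balle and Wang (2018) found this scale for Gaussian noise. Vinterbo (2022) found it for every symmetric log-concave density $f$ on the line. That paper also stated that the same condition governs vector noise with density proportional to $f(\|x\|)$ when sensitivity is measured by $\|\cdot\|$. This would have covered independent $\text{Subbotin}_p$ coordinates under the $p$-norm, but an update to the paper withdraws the statement.

A few vector-valued cases are known to reduce to the line. Besides the Gaussian, they are independent log-concave coordinates under the $1$-norm, and the density proportional to $e^{-\|x\|_\infty}$ under the $\infty$-norm (Awan and Dong, 2022). We determine how far the one-dimensional condition extends in general. Related work is discussed in Section 5, and proofs are in Appendix A.

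### 1.1 Summary of findings

Our main findings are the following.

- Theorem 3 assigns to every log-concave noise vector and norm a symmetric log-concave density $f_*$ on the line. The condition for $f_*$ is sufficient for privacy, and it overestimates the smallest private scale by at most the factor
$$\frac{\epsilon}{\log(1+\epsilon)}\cdot\frac{-\log(1-\delta)}{\delta}.$$
No other density on the line does better, and the bound is sharp as $\delta\to0$. The theorem also characterizes the noise vectors for which the condition is exactly necessary and sufficient.

- Theorem 5 gives, for each $p\in[1,2]$, a density whose condition is necessary and sufficient for independent coordinates under $p$-norm sensitivity, in every dimension. The family runs from the Laplace to the Gaussian density, and it cannot be continued past $p=2$.

In addition, Theorem 4 shows that the withdrawn statement is true only for Gaussian noise with a Euclidean norm, and for Laplace noise with what we call a conical norm. Theorem 6 shows that the new family has optimal mean squared error up to a universal constant, once the dimension is at least of order $\log(\epsilon/\delta)$.

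## 2 PRELIMINARIES

### 2.1 Symmetric log-concave densities

Let $\mathcal F$ be the set of even log-concave densities $f=e^{-\psi}$ on $\mathbb R$. We take $f$ to be positive exactly on $(-a,a)$, where $0<a\le\infty$. Its distribution function is $F$, with inverse $F^{-1}:[0,1]\to[-a,a]$. We call $f$ *MLR-unbounded* if $a=\infty$ and $\psi'(x)\to\infty$ as $x\to\infty$. The $\text{Subbotin}_p$ density is proportional to $e^{-|x|^p/p}$.

Let $I_f=f\circ F^{-1}$ on $(0,1)$, extended continuously to $[0,1]$. The map $f\mapsto I_f$ is a bijection from $\mathcal F$ onto the continuous concave functions on $[0,1]$ that are symmetric about $1/2$ and positive on $(0,1)$ (see Bobkov, 1996). Its inverse is given by
$$F^{-1}(u)=\int_{1/2}^u\frac{dy}{I_f(y)}.\tag{1}$$
For $k\ge0$ we put
$$\pi_f(k)=\max_{0\le u\le1}\{I_f(u)-ku\}.$$

If $f$ is continuous on $\mathbb R$ and $Y\sim f$, we call $S=\psi'(Y)$ the *score* of $f$. Every nonzero, symmetric, integrable random variable is distributed as the score of a continuous $f\in\mathcal F$. Indeed, if $Q$ is its quantile function, take $I_f(u)=-\int_0^uQ$. Then $\psi'=Q\circ F$ almost everywhere.

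### 2.2 Differential privacy

A randomized algorithm $M$ is $(\epsilon,\delta)$-differentially private if
$$\Pr(M(d)\in A)\le e^\epsilon\Pr(M(d')\in A)+\delta$$
for all neighboring databases $d,d'$ and measurable sets $A$. Given a norm on $\mathbb R^n$, the sensitivity of a query $q$ is the supremum of $\|q(d)-q(d')\|$ over neighbors.

A *test* is a measurable function $\phi:\mathbb R^n\to[0,1]$. It is *smooth* if it is $C^1$ with bounded gradient. For a noise vector $X$ with density $g$, let
$$H_X(\epsilon,w)=\sup_\phi\{\mathrm E\phi(X+w)-e^\epsilon\mathrm E\phi(X)\}=1-\int\min\{g(x-w),e^\epsilon g(x)\}\,dx,$$
$$\delta_X(\epsilon,r)=\max_{\|w\|\le r}H_X(\epsilon,w).$$
The mechanism $q(d)+sX$ is $(\epsilon,\delta)$-differentially private for all queries of sensitivity at most $\Delta$ if and only if $\delta_X(\epsilon,\Delta/s)\le\delta$. Necessity always refers to this class of queries.

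For $f\in\mathcal F$, let
$$\delta_f(\epsilon,r)=\sup_{t\in\mathbb R}\{F(t+r)-e^\epsilon F(t)\}.$$

**Lemma 1** (Vinterbo, 2022, Lemma 1). *If $Y\sim f\in\mathcal F$, then $\delta_Y(\epsilon,r)=H_Y(\epsilon,r)=\delta_f(\epsilon,r)$. Thus adding $sY$ to real-valued queries is $(\epsilon,\delta)$-differentially private if and only if*
$$\delta_f(\epsilon,\Delta/s)\le\delta.\tag{2}$$

**Definition 1.** Given $X$ and a norm, a density $f\in\mathcal F$ is *sufficient* if $\delta_X(\epsilon,r)\le\delta_f(\epsilon,r)$ for all $\epsilon\ge0$ and $r>0$. It is *exact* if equality always holds.

So $f$ is sufficient when (2) always implies privacy of the vector mechanism, and exact when (2) is equivalent to it. For given $\epsilon,\delta,\Delta$, we write $s_X$ for the infimum of the private scales and $s_f$ for the infimum of the scales satisfying (2). Quotients such as $(e^\epsilon-1)/\epsilon$ are read as their limits at $0$.

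## 3 THE GENERAL CASE

### 3.1 A condition for vector-valued mechanisms

Let $X$ have a log-concave density $g=e^{-\Psi}$ on $\mathbb R^n$, not necessarily symmetric, and fix any norm. For $k\ge0$ let
$$\pi_X(w,k)=\sup_{\phi\text{ smooth}}\mathrm E[\partial_w\phi(X)-k\phi(X)],\qquad \pi_*(k)=\sup_{\|v\|\le1}\pi_X(v,k).$$
When $g$ is continuous, integration by parts gives
$$\pi_X(w,k)=\mathrm E\big(\langle w,\nabla\Psi(X)\rangle-k\big)_+ .\tag{3}$$

**Definition 2.** The *envelope* of $X$ is the density $f_*\in\mathcal F$ with
$$I_{f_*}(u)=\inf_{k\ge0}\{\pi_*(k)+k\min(u,1-u)\}.$$

The envelope does not depend on $\epsilon$, $\delta$ or $\Delta$. It controls the privacy of $X$ from both sides.

**Lemma 2.** *The envelope is well defined, $\pi_{f_*}=\pi_*$, and for all $\epsilon\ge0$ and $r>0$,*
$$1-e^{-r\pi_*(\epsilon/r)}\;\le\;\delta_X(\epsilon,r)\;\le\;\delta_{f_*}(\epsilon,r)\;\le\;\frac{e^\epsilon-1}{\epsilon}\,r\,\pi_*(\epsilon/r).$$

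We can now state the first main result.

**Theorem 3.** *Let $X$ have a log-concave density $g$ on $\mathbb R^n$, and let sensitivity be measured in any norm.*

1. *The envelope is sufficient, and for all $\epsilon\ge0$, $0\le\delta<1$ and $\Delta>0$,*
$$s_X\le s_{f_*}\le\frac{\epsilon}{\log(1+\epsilon)}\cdot\frac{-\log(1-\delta)}{\delta}\,s_X\le\frac{1+\epsilon/2}{1-\delta}\,s_X .$$

2. *A density $f\in\mathcal F$ is sufficient if and only if $\pi_*\le\pi_f$. In that case $\delta_{f_*}\le\delta_f$.*

3. *A density $f\in\mathcal F$ is exact if and only if $\pi_*\le\pi_f$ and the following holds.*

   **(L)** *There is a vector $v$ with $\|v\|=1$ such that, on almost every line $z+\mathbb Rv$, we have $g(z+tv)=c(z)f(t-h(z))$ for some numbers $c(z),h(z)$ and almost all $t$.*

   *In that case $f=f_*$.*

4. *Let $\epsilon>0$ and $K<\epsilon/\log(1+\epsilon)$. For every small enough $\delta>0$ there is a symmetric log-concave $X$ in $\mathbb R^2$ such that, under the $1$-norm, every sufficient $f$ has $s_f>Ks_X$.*

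For $n=1$ and $X\sim f$, the envelope is $f$ and (L) is trivial, so the theorem reduces to Lemma 1. For $\epsilon=0.1$ and $\delta=10^{-4}$, the factor in part 1 is below $1.05$, whatever the dimension, the norm and the noise.

**Remark 1.** The function $\pi_X(\cdot,k)$ is convex, so only extreme points of the unit ball matter in $\pi_*$. For example, take independent coordinates with a continuous density in $\mathcal F$ and scores $S_i$, under the $\infty$-norm. The envelope is then the density with score $S_1+\dots+S_n$. For $\text{Subbotin}_p$ coordinates, $S_i=\operatorname{sign}(X_i)|X_i|^{p-1}$.

### 3.2 Spherical noise

Call a norm *conical* if there is a unit vector $v$ such that, for every $z$, the function $t\mapsto\|z+tv\|$ has the form $|t-h|+\rho$. The $1$-norm is conical with $v=e_1$, and the $\infty$-norm is conical with $v=(1,\dots,1)$. A norm is *Euclidean* if it comes from an inner product. The next theorem settles the withdrawn statement for every density and norm.

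**Theorem 4.** *Let $n\ge2$ and $f\in\mathcal F$, and let $X$ have density proportional to $f(\|x\|)$, where $\|\cdot\|$ is the sensitivity norm.*

1. *Suppose $f$ has bounded support or is MLR-unbounded. Then $f$ is sufficient if and only if $f$ is Gaussian and the norm is Euclidean.*
2. *In general, $f$ is exact if and only if either $f$ is Gaussian and the norm is Euclidean, or $f$ is Laplace and the norm is conical.*

Independent $\text{Subbotin}_p$ coordinates have joint density proportional to $e^{-\|x\|_p^p/p}$, so part 1 has the following consequence.

**Corollary 1.** *Let $1<p<\infty$, $p\ne2$ and $n\ge2$. For some $\epsilon$, $\delta$ and $s$, the $\text{Subbotin}_p$ density satisfies (2), but adding independent $\text{Subbotin}_p$ noise at scale $s$ is not $(\epsilon,\delta)$-differentially private under $p$-norm sensitivity $\Delta$.*

## 4 THE CASE OF INDEPENDENT COORDINATES

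### 4.1 An exact condition under $p$-norm sensitivity

For independent coordinates with density $f$, condition (L) holds with $v=e_1$. By Theorem 3, exactness is then a property of the score alone. This suggests choosing the score first and deriving the density from it.

**Definition 3.** Let $1\le p<2$ and $\kappa=1-1/p$. Put $c_1=1$ and $c_j=j^\kappa-(j-1)^\kappa$ for $j\ge2$. Let $f^{(p)}$ be the density with score
$$S=\sum_{j\ge1}c_j\eta_j,$$
where the $\eta_j$ are independent uniform signs. Let $f^{(2)}$ be the standard Gaussian density.

The series converges in $L^2$ because $\kappa<1/2$. Formula (1) gives the quantile function of $f^{(p)}$. For $p=1$ the score is a single sign, and $f^{(1)}$ is the Laplace density. The second main result is the following.

**Theorem 5.** *Let sensitivity be measured in the $p$-norm.*

1. *Let $1\le p\le2$ and $n\ge1$, and let $X_1,\dots,X_n$ be independent with density $f^{(p)}$. The mechanism $q(d)+sX$ is $(\epsilon,\delta)$-differentially private for all queries of sensitivity at most $\Delta$ if and only if $\delta_{f^{(p)}}(\epsilon,\Delta/s)\le\delta$.*
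2. *Let $2<p\le\infty$ and $n\ge2$. No $f\in\mathcal F$ is sufficient for the noise with independent coordinates of density $f$.*

The endpoints $p=1$ and $p=2$ of part 1 are due to Awan and Dong (2022) and Balle and Wang (2018), respectively.

### 4.2 Mean squared error

An exact condition is of little use if the noise is large. The next theorem shows that this is not the case here.

**Theorem 6.** *Let $1\le p<2$, $\epsilon>0$ and $0<\delta<e^\epsilon-1$, and put $m=\lceil\log((e^\epsilon-1)/\delta)\rceil$.*

1. *At its smallest private scale, the mechanism of Theorem 5 has mean squared error per coordinate at most $20\,m^{2-2/p}\Delta^2/\epsilon^2$.*
2. *Suppose $\epsilon\le1$ and $m\ge7$. Let $M:\mathbb R^n\to\mathbb R^n$ be any randomized map that is $(\epsilon,\delta)$-differentially private when inputs at $p$-norm distance at most $\Delta$ are neighbors. Then*
$$\sup_x\frac1n\mathrm E\|M(x)-x\|_2^2\ge\frac{\min(n,m)^{2-2/p}\Delta^2}{64\pi e^4\epsilon^2}.$$

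The bounds match up to a universal constant when $n\ge m$. For comparison, as $\delta\to0$ the Gaussian mechanism has error of order $m\Delta^2/\epsilon^2$, and the Laplace mechanism has error of order $n^{2-2/p}\Delta^2/\epsilon^2$.

## 5 BACKGROUND AND OTHER RELATED WORKS

The closest work is that of Awan and Dong (2022). They define multivariate canonical noise distributions, which attain a prescribed privacy guarantee without slack. They obtain the cases listed in the introduction, and ask when log-concave examples exist. Their definition concerns one scale. Theorem 3 characterizes the log-concave noise that attains the guarantee of a given $f$ at all scales, and Theorem 5 gives new examples. Our negative results do not exclude equality at a single scale.

Other work treats particular families. Joseph et al. (2025) and Wei et al. (2026) compute the privacy of rotation-invariant noise under the $2$-norm. Zhang et al. (2026) show that the privacy of Subbotin noise depends on the direction of the shift, and calibrate it by Monte Carlo under coordinate-wise sensitivity bounds. Rinberg et al. (2025) state that accounting for $\text{Subbotin}_p$ noise under the $p$-norm is independent of the dimension for $p\le2$. By Corollary 1, this fails for the worst-case privacy profile when $1<p<2$. Dong et al. (2021) linearize the privacy loss by the score to obtain a Gaussian limit in high dimension. Our bounds involve no limit.

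Several of our tools are borrowed.

- Lemma 8, on which part 2 of Theorem 3 rests, is essentially the shift inequality of Bobkov (1999). Kulik and Tymoshkevych (2013) relate such inequalities to the law of the score.
- The first inequality of Lemma 2 adapts an argument for covariograms, which correspond to $\epsilon=0$ (Schmuckenschläger, 1992; Alonso-Gutiérrez et al., 2018).
- Series with coefficients $j^{-1/p}$ serve as substitutes for stable variables in Pisier (1983). Mohammady et al. (2026) use majorization of the Euclidean ball by a fixed sequence in the accounting of Laplace noise.
- Part 2 of Theorem 6 is the volume argument of Hardt and Talwar (2010), included as a benchmark.

## 6 SUMMARY AND DISCUSSION

The one-dimensional condition calibrates every log-concave mechanism, provided it is applied to the envelope. The loss in scale is $1+O(\epsilon+\delta)$, and Theorem 3 identifies when there is no loss. Applying the condition to the radial profile of the noise, as in the withdrawn statement, is exact only in the Gaussian and Laplace cases of Theorem 4. The intended family of exact mechanisms between these two does exist, but it consists of the densities $f^{(p)}$ and ends at $p=2$.

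Computing an envelope requires maximizing a convex function over the unit ball. Symmetry often makes this easy, but we give no algorithm for general norms. We have also not optimized the constants in Theorem 6 or compared mechanisms numerically.

## References

- D. Alonso-Gutiérrez, J. Bernués and B. González Merino (2018). Zhang's inequality for log-concave functions. arXiv:1810.07507.
- J. Awan and J. Dong (2022). Log-concave and multivariate canonical noise distributions for differential privacy. arXiv:2206.04572.
- B. Balle and Y.-X. Wang (2018). Improving the Gaussian mechanism for differential privacy: analytical calibration and optimal denoising. *ICML*.
- S. Bobkov (1996). Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.* 24.
- S. Bobkov (1999). The size of singular component and shift inequalities. *Ann. Probab.* 27, 416–431.
- J. Dong, W. Su and L. Zhang (2021). A central limit theorem for differentially private query answering. *NeurIPS*.
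- C. Dwork, F. McSherry, K. Nissim and A. Smith (2006a). Calibrating noise to sensitivity in private data analysis. *TCC*.
- C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov and M. Naor (2006b). Our data, ourselves: privacy via distributed noise generation. *EUROCRYPT*.
- M. Hardt and K. Talwar (2010). On the geometry of differential privacy. *STOC*.
- M. Joseph, A. Kulesza and A. Yu (2025). Approximate differential privacy of the $\ell_2$ mechanism. *ICML*.
- A. Kulik and T. Tymoshkevych (2013). Lift zonoid order and functional inequalities. arXiv:1308.2320.
- M. Mohammady et al. (2026). Lap2: revisiting Laplace DP-SGD for high dimensions via majorization theory. arXiv:2602.23516.
- G. Pisier (1983). On the dimension of the $\ell_p^n$-subspaces of Banach spaces, for $1\le p<2$. *Trans. AMS* 276.
- A. Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
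- R. Rinberg, I. Shumailov, V. Singhal, R. Cummings and N. Papernot (2025). Beyond Laplace and Gaussian: exploring the generalized Gaussian mechanism for private machine learning. arXiv:2506.12553.
- M. Schmuckenschläger (1992). The distribution function of the convolution square of a convex symmetric body in $\mathbb R^n$. *Israel J. Math.* 78.
- M. Shaked and J. G. Shanthikumar (2007). *Stochastic Orders*. Springer.
- S. Szarek (1976). On the best constants in the Khinchin inequality. *Studia Math.* 58.
- S. A. Vinterbo (2022). Differential privacy for symmetric log-concave mechanisms. arXiv:2202.11393.
- Y. Wei, A. Bienstock and A. Polychroniadou (2026). Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681.
- X. Zhang, M. Ould Haye and Y. Q. Zhao (2026). Scale analysis and shape selection for the generalized Gaussian mechanism under approximate differential privacy. arXiv:2608.31138.

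## A POSTPONED PROOFS

### A.1 Known results we use

We use the following standard facts.

- Integrating a log-concave function over some of its variables gives a log-concave function (Prékopa, 1973).
- Log-concave densities decay exponentially. For $f\in\mathcal F$ and $r>0$, the ratio $f(x+r)/f(x)$ is nonincreasing on $(-a,a)$, and the hazard rate $f(x)/F(-x)$ is nondecreasing there.
- For independent uniform signs, $\mathrm E|\sum b_j\eta_j|\ge\|b\|_2/\sqrt2$ (Szarek, 1976). Hoeffding's inequality gives $\Pr(\sum b_j\eta_j>y)\le e^{-y^2/(2\|b\|_2^2)}$ for $y>0$.
- For symmetric integrable $U$ and $V$, the inequalities $\mathrm E(U-k)_+\le\mathrm E(V-k)_+$ for all $k\ge0$ are equivalent to the convex order $U\le_{\rm cx}V$. This order is preserved by scaling and by independent sums (Shaked and Shanthikumar, 2007, Chapter 3).

For (3), note that a continuous log-concave $g$ is absolutely continuous on every line, with variation twice its maximum there. Hence $\partial_wg$ is integrable and $\mathrm E\partial_w\phi(X)=\mathrm E[\phi(X)\langle w,\nabla\Psi(X)\rangle]$. Smooth tests are dense among all tests in $L^1$ of any finite measure, and (3) follows.

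We prove the next two lemmas in the form we need.

**Lemma 7.** *Let $f\in\mathcal F$.*

(a) *For $0<u<1$, $I_f(u)=\inf_{k\ge0}\{\pi_f(k)+k\min(u,1-u)\}$.*

(b) *$\delta_f(\epsilon,r)\le\frac{e^\epsilon-1}{\epsilon}\,r\,\pi_f(\epsilon/r)$.*

(c) *If $f$ is continuous with score $S$, then $\pi_f(k)=\mathrm E(S-k)_+$.*

*Proof.* (a) By symmetry, assume $u\le1/2$. The definition of $\pi_f$ gives $I_f(u)\le\pi_f(k)+ku$. Equality holds when $k$ is a nonnegative supergradient of $I_f$ at $u$.

(b) Let $k=\epsilon/r$. Since $f-kF\le\pi_f(k)$ on $\mathbb R$, we have $(e^{-kx}F(x))'\le e^{-kx}\pi_f(k)$ almost everywhere. Integrate over $[t,t+r]$ and multiply by $e^{k(t+r)}$.

(c) We have $\pi_f(k)=\sup_x\int_{-\infty}^x(-\psi'-k)f$. Since $-\psi'$ is nonincreasing, this equals $\mathrm E(-S-k)_+$, and $S$ is symmetric. ∎

Applying the definition of $\pi_*$ to $(\phi,v)$ and to $(1-\phi,-v)$ gives, for smooth $\phi$ and $\|v\|\le1$,
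$$\mathrm E\partial_v\phi(X)\le\pi_*(k)+k\min\{\mathrm E\phi(X),1-\mathrm E\phi(X)\}.\tag{4}$$

**Lemma 8** (Shift inequality). *For $f\in\mathcal F$, the following are equivalent:*

(i) *$f$ is sufficient;*

(ii) *$\pi_*\le\pi_f$;*

(iii) *for all tests $\phi$ and all $w$,*
$$\mathrm E\phi(X+w)\le F\big(F^{-1}(\mathrm E\phi(X))+\|w\|\big).\tag{5}$$

*Proof.* Assume (i). For smooth $\phi$, $\|v\|\le1$ and $t>0$, Lemma 7(b) gives
$$\mathrm E\phi(X+tv)-e^{kt}\mathrm E\phi(X)\le\frac{e^{kt}-1}{kt}\,t\,\pi_f(k).$$
Dividing by $t$ and letting $t\to0$ gives (ii).

Assume (ii). Let $\phi$ be a smooth test bounded away from $0$ and $1$, let $v=w/\|w\|$, and put $\mu(t)=\mathrm E\phi(X+tv)$. Apply (4) to the translates of $\phi$. By Lemma 7(a), $\mu'\le I_f(\mu)$, that is, $(F^{-1}\circ\mu)'\le1$. Integrating over $[0,\|w\|]$ gives (5). Such tests are dense in $L^1$ of the sum of the laws of $X$ and $X+w$, and $u\mapsto F(F^{-1}(u)+\|w\|)$ is continuous on $[0,1]$. So (5) holds for all tests.

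Assume (iii), and let $\|w\|\le r$ and $t=F^{-1}(\mathrm E\phi(X))$. Then
$$\mathrm E\phi(X+w)-e^\epsilon\mathrm E\phi(X)\le F(t+r)-e^\epsilon F(t)\le\delta_f(\epsilon,r),$$
which is (i). ∎

### A.2 Proofs from Section 3.1

**Proof of Lemma 2.** Fix $w$ and let $D(t)=H_X(t\epsilon,tw)$. The function $\min\{g(x-tw),e^{t\epsilon}g(x)\}$ is log-concave in $(x,t)$. By Prékopa's theorem, $1-D$ is log-concave. Since $D(0)=0$,
$$1-D(1)\le(1-D(t))^{1/t}\qquad(0<t<1).$$
For smooth $\phi$ we have $D(t)\ge t\,\mathrm E[\partial_w\phi(X)-\epsilon\phi(X)]+o(t)$. Letting $t\to0$ and optimizing over $\phi$ gives $1-H_X(\epsilon,w)\le e^{-\pi_X(w,\epsilon)}$. Since $\pi_X(rv,\epsilon)=r\pi_X(v,\epsilon/r)$, the first inequality of the lemma follows.

We have $\delta_X(0,r)<1$ for small $r$, by continuity of translation in $L^1$. The first inequality therefore gives $0\le\pi_*(k)\le\pi_*(0)<\infty$.

Let $I$ be the infimum in Definition 2. It is finite, nonnegative, symmetric, concave and upper semicontinuous, and hence continuous. By (4),
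$$\mathrm E\partial_v\phi(X)\le I(\mathrm E\phi(X)).$$
The left side is positive for some $\phi$ and $v$, so $I$ is not identically zero. By concavity it is positive on $(0,1)$, and $f_*$ exists.

The last display also gives $\pi_*\le\pi_{f_*}$, and the bound $I(u)\le\pi_*(k)+ku$ gives the reverse inequality. The second inequality of the lemma now follows from Lemma 8, and the third from Lemma 7(b). ∎

The main step in the characterization of exactness is the following.

**Lemma 9** (Rigidity). *If $f$ is exact for a log-concave $X$, then (L) holds.*

*Proof.* An exact density is sufficient, so (5) holds.

*Step 1: there are a unit vector $v$ and a test $\phi$ with*
$$\mathrm E\phi(X+tv)=F(t)\qquad(|t|<a).\tag{6}$$

Take $r_j\uparrow2a$ with $r_j<2a$. By exactness at $\epsilon=0$, there are vectors $v_j$ with $\|v_j\|\le1$ and tests $\chi_j$ such that $\mu_j(t)=\mathrm E\chi_j(X+tv_j)$ satisfies $\mu_j(r_j)-\mu_j(0)=\delta_f(0,r_j)$. Put $x_j=F^{-1}(\mu_j(0))$. By (5),
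$$0<\delta_f(0,r_j)\le F(x_j+r_j)-F(x_j)\le\delta_f(0,r_j).$$
So $x_j$ is finite, it maximizes $F(x+r_j)-F(x)$, and $\mu_j(r_j)=F(x_j+r_j)$. Moreover $x_j+r_j\le a$, since otherwise $x=a-r_j$ would give a larger value.

For $0\le t\le r_j$, inequality (5) on $[0,t]$ gives $\mu_j(t)\le F(x_j+t)$. A strict inequality here, followed by (5) on $[t,r_j]$, would give $\mu_j(r_j)<F(x_j+r_j)$. Hence $\mu_j(t)=F(x_j+t)$.

The tests $\phi_j(x)=\chi_j(x-x_jv_j)$ therefore satisfy $\mathrm E\phi_j(X+tv_j)=F(t)$ on $[x_j,x_j+r_j]$. These intervals tend to $(-a,a)$, because $\delta_f(0,r_j)\to1$. Pass to a subsequence along which $v_j\to v$ and $\phi_j\to\phi$ weak-* in $L^\infty$. Since $g(\cdot-tv_j)\to g(\cdot-tv)$ in $L^1$, we get (6). Finally, (5) and (6) give $F(t)\le F(t\|v\|)$ for $0<t<a$, so $\|v\|=1$.

*Step 2: $\phi$ is a likelihood ratio test for all pairs of shifts.* Let $-a<t<t'<a$ and $\lambda=f(t')/f(t)$. By monotonicity of likelihood ratios, $F(x+t'-t)-\lambda F(x)$ is maximal at $x=t$. By (5), every test $\chi$ thus satisfies
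$$\mathrm E\chi(X+t'v)-\lambda\mathrm E\chi(X+tv)\le F(t')-\lambda F(t),$$
and by (6), $\phi$ attains equality. Consequently, for almost every $x$,
$$\frac{g(x-t'v)}{f(t')}-\frac{g(x-tv)}{f(t)}\quad\text{is }\ge0\text{ if }\phi(x)>0,\text{ and is }\le0\text{ if }\phi(x)<1.\tag{7}$$

*Step 3: restriction to a line.* Consider a line on which $\gamma(\xi)=g(z+\xi v)$ has positive integral. Let $J=(\alpha,\beta)$ be the interior of the support of $\gamma$. The function $\gamma$ is continuous except possibly at $\alpha$ and $\beta$.

Call $\xi$ *good* if (7) holds at $z+\xi v$ for all rational $t<t'$ in $(-a,a)$. On almost every line, almost every $\xi$ is good. Let $P$ be the closure of the good points with $\phi>0$, and $N$ the closure of the good points with $\phi<1$. Then $P\cup N=\mathbb R$. We claim that, on almost every such line, some $\xi_0\in P\cap N$ satisfies $J\subseteq(\xi_0-a,\xi_0+a)$.

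If $a=\infty$, let $t\to\pm\infty$ in (6). This shows that the lines on which $\phi$ is almost everywhere $0$, or almost everywhere $1$, carry no probability. So $P$ and $N$ are nonempty, and they meet because $\mathbb R$ is connected.

If $a<\infty$, then (6) extends to $t=\pm a$ by continuity. So on almost every line, $\phi=0$ almost everywhere on $J-a$ and $\phi=1$ almost everywhere on $J+a$. Hence $\beta-a\le\alpha+a$, with $\beta-a\in N$ and $\alpha+a\in P$. By connectedness, $[\beta-a,\alpha+a]$ contains a point $\xi_0$ of $P\cap N$. This proves the claim.

Approach $\xi_0$ by good points of each kind in (7). By continuity, $\gamma(\xi_0-t)/f(t)$ is constant on $(-a,a)$, apart from at most two values of $t$. Since $f$ is even and $J\subseteq(\xi_0-a,\xi_0+a)$, we get $\gamma=cf(\cdot-\xi_0)$ almost everywhere. On lines where $\gamma$ has integral zero, take $c=0$. ∎

**Proof of Theorem 3.** *Part 1.* Sufficiency of $f_*$, and hence $s_X\le s_{f_*}$, is part of Lemma 2. Suppose $\delta_X(\epsilon,r)\le\delta$, and let $\delta'=-\log(1-\delta)$. Lemma 2 gives $r\pi_*(\epsilon/r)\le\delta'$. Put
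$$\lambda=\frac{\log(1+\epsilon)}{\epsilon}\cdot\frac{\delta}{\delta'}\le1.$$
By Lemma 2 at $(\lambda\epsilon,\lambda r)$ and Bernoulli's inequality,
$$\delta_{f_*}(\epsilon,\lambda r)\le\delta_{f_*}(\lambda\epsilon,\lambda r)\le\frac{e^{\lambda\epsilon}-1}{\epsilon}\,\delta'=\frac{(1+\epsilon)^{\delta/\delta'}-1}{\epsilon}\,\delta'\le\delta.$$
For $\epsilon=0$ the bound reads $\lambda\delta'=\delta$. Hence $s_{f_*}\le s_X/\lambda$. The last inequality of part 1 follows from $\log(1+\epsilon)\ge2\epsilon/(2+\epsilon)$ and $\delta'\le\delta/(1-\delta)$.

*Part 2.* The equivalence is Lemma 8. Suppose $\pi_*\le\pi_f$, and let $Y\sim f_*$. By Lemma 1, $f_*$ is sufficient for $Y$. So Lemma 8 gives $\pi_Y(v,k)\le\pi_{f_*}(k)\le\pi_f(k)$ for $|v|\le1$. By Lemma 8 again, $f$ is sufficient for $Y$, which means $\delta_{f_*}\le\delta_f$.

*Part 3.* If (L) holds, integrating along lines and using Lemma 1 gives $H_X(\epsilon,rv)=\delta_f(\epsilon,r)$. Together with $\pi_*\le\pi_f$, this makes $f$ exact. The converse follows from Lemmas 8 and 9.

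If $f$ is exact, then $\delta_f=\delta_X\le\delta_{f_*}\le\delta_f$. The function $\delta_f(0,r)=2F(r/2)-1$ determines $f$, so $f=f_*$.

*Part 4.* Let $b=\delta/\epsilon$, and take $\delta$ so small that $b<1/2$ and $\delta<1/2$. Let $X_1$ be standard Laplace, and let $X_2$ be independent of it and uniform on a centered interval of length $1/b$.

Suppose $\|w\|_1\le\epsilon$. The first coordinate is $(\epsilon,0)$-private for the shift $w_1$, and the shift $w_2$ moves the second by at most $b\epsilon$ in total variation. So $\delta_X(\epsilon,\epsilon)\le\delta$, and $s_X\le\Delta/\epsilon$.

Tests of the first coordinate give $\pi_*(k)\ge(1-k)/2$. Tests of the second coordinate that rise from $0$ to $1$ just before its right endpoint give $\pi_*(k)\ge b$. Put $\theta=1-2b$. For a sufficient $f$, Lemmas 8 and 7(a) give
$$I_f(u)\ge\inf_{k\ge0}\{\max(\tfrac{1-k}2,b)+ku\}=b+\theta u\qquad(0<u\le1/2).$$
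Thus $F'\ge b+\theta F$ on $(-a,0)$. It follows that $a<\infty$ and
$$\delta_f(\epsilon,r)\ge F(-a+r)\ge\min\{1/2,\ b(e^{\theta r}-1)/\theta\}.$$
So $\delta_f(\epsilon,r)\le b\epsilon$ forces $r\le\log(1+\theta\epsilon)/\theta$. Hence $s_f/s_X\ge\theta\epsilon/\log(1+\theta\epsilon)$, and $\theta\to1$ as $\delta\to0$. ∎

### A.3 Proofs from Section 3.2

**Proof of Theorem 4.** Write $g(x)=Cf(\|x\|)$ and let $Y\sim f$. The Gaussian density with a Euclidean norm is exact by rotation invariance and Lemma 1.

*Part 1.* Suppose $f$ is sufficient. For a Borel set $B$ and a unit vector $v$, put $\mu(t)=\Pr(X\in B+tv)$. By (5),
$$\mu(t_0)\le F\big(F^{-1}(\mu(t))+t-t_0\big)\qquad(t_0\le t).$$
This gives the following principle.

**(P)** We have $\mu(t_0)\le F(-t_0)$ for all $|t_0|<a$ in each of two cases. The first is that $a<\infty$ and $\mu(a)=0$. The second is that $a=\infty$ and, for each $\eta>0$, $\mu(t)\le F(\eta-t)$ for all large $t$.

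When $a=\infty$, let $\Lambda(t)=f(t)/F(-t)$ be the hazard rate. For $t>0$ it is at least $\psi'(t)$, so it tends to infinity. Since it is nondecreasing,
$$\eta\Lambda(t-\eta)\le\log\frac{F(\eta-t)}{F(-t)}\le\eta\Lambda(t).\tag{8}$$

*Step 1: if $a=\infty$, then $\Lambda$ grows at least linearly.* Choose a Euclidean norm $|\cdot|\ge\|\cdot\|$ with $|v|=\|v\|=1$ for some $v$. For $z\perp v$, the convex function $y\mapsto\|v+yz\|$ equals $1$ at $0$ and is at most $1+y^2|z|^2/2$. Its minimum is therefore at $0$. Hence, for $\tau>0$,
$$\tau\le\|\tau v+z\|\le\tau+|z|^2/(2\tau).$$
Let $B=\{\tau v+z:\tau>0,\ z\perp v,\ |z|\le R\}$. Since $n\ge2$, we can choose $R$ so that $B\cap\{\tau\le1\}$ has volume $2/C$. Then, for $t>0$,
$$2F\big(-t-R^2/(2t)\big)\le\mu(t)\le2F(-t).$$
The upper bound, (8) and (P) give $\mu(t)\le F(-t)$. The lower bound and (8) then give
$$\log2\le\frac{R^2}{2t}\,\Lambda\Big(t+\frac{R^2}{2t}\Big).$$
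So $\liminf_{t\to\infty}\Lambda(t)/t>0$.

*Step 2: the norm is Euclidean.* Let $\theta$ have dual norm $1$, and choose a unit vector $v$ with $\langle\theta,v\rangle=1$. For $B=\{x:\langle\theta,x\rangle>0\}$ we have
$$\mu(t)=\Pr(\langle\theta,X\rangle>t)\le\Pr(\|X\|>t).$$
If $a<\infty$, this vanishes at $t=a$. If $a=\infty$ and $t\ge1$, it is at most
$$C'\int_t^\infty y^{n-1}f(y)\,dy\le C''t^{n-1}F(-t).$$
The last inequality holds because, given $Y>t$, the excess $Y-t$ is stochastically dominated by an exponential variable of rate $\Lambda(0)$. By Step 1 and (8), this bound is at most $F(\eta-t)$ for large $t$.

In both cases (P) gives $\mu(t)\le F(-t)$ for $|t|<a$. Symmetry of $X$ gives $\mu(t)+\mu(-t)=1$, so equality holds. Thus $\langle\theta,X\rangle\sim f$ for every $\theta$ of dual norm $1$. The squared dual norm is therefore the quadratic form $\mathrm E\langle\theta,X\rangle^2/\mathrm EY^2$, and the norm is Euclidean.

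*Step 3: $f$ is Gaussian.* With $\theta$ and $v$ as above, $\langle\theta,X+rv\rangle$ is distributed as $Y+r$. Hence $\delta_X\ge\delta_f$, so $f$ is exact and (L) holds.

If $a<\infty$, a line at distance $\rho\in(0,a)$ from the origin meets the support in a segment shorter than $2a$. This contradicts (L), so $a=\infty$.

On each line, the density is symmetric about the point nearest the origin, and this point must be the center of the translate of $f$. By continuity, (L) therefore reads
$$\psi\big(\sqrt{t^2+\rho^2}\big)=\psi(t)+\psi(\rho)-\psi(0)\qquad(t,\rho\ge0).$$
So the continuous function $y\mapsto\psi(\sqrt y)-\psi(0)$ is additive, and $f$ is Gaussian.

*Part 2.* Suppose $\psi(x)=L|x|+\psi(0)$. For $\|v\|\le1$, the variable $\langle v,\nabla\Psi(X)\rangle$ is symmetric and lies in $[-L,L]$. So $\pi_*(k)\le(L-k)_+/2=\pi_f(k)$. If the norm is conical, (L) holds as well, and $f$ is exact.

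Conversely, let $f$ be exact. By part 1, we may assume that $a=\infty$ and $\psi(x)/|x|\to L\in(0,\infty)$. In (L), $c(z)$ and $h(z)$ are the mass and the mean of $t\mapsto g(z+tv)$. Both are continuous in $z$ by dominated convergence. So for all $z$ and $t$,
$$\psi(\|z+tv\|)=\psi(t-h(z))+W(z)\tag{9}$$
for some function $W$.

Fix $z\ne0$. The point $h(\lambda z)$ minimizes $t\mapsto\psi(\|\lambda z+tv\|)$, and $\psi$ is eventually strictly increasing. For large $\lambda$ this gives $\|\lambda z+h(\lambda z)v\|\le\lambda\|z\|$, and so $|h(\lambda z)|\le2\lambda\|z\|$. Choose a sequence $\lambda\to\infty$ along which $h(\lambda z)/\lambda\to h_0$. Apply (9) at $(\lambda z,\lambda t)$, divide by $L\lambda$ and pass to the limit. It follows that $\|z+tv\|-|t-h_0|$ does not depend on $t$. So the norm is conical.

Since $n\ge2$, every $\rho\ge0$ occurs as the minimum of the norm on some line parallel to $v$. On that line, (9) reads $\psi(|t-h_0|+\rho)=\psi(t-h)+W$. Comparing centers of symmetry gives $h=h_0$. Hence $\psi(t+\rho)=\psi(t)+\psi(\rho)-\psi(0)$ for $t,\rho\ge0$, and $f$ is Laplace. ∎

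### A.4 Proofs from Section 4.1

**Proof of Theorem 5.** *Part 1.* The case $p=2$ is contained in Theorem 4 and Lemma 1, so let $p<2$. Condition (L) holds with $v=e_1$. By Theorem 3, formula (3) and Lemma 7(c), it remains to show that
$$\mathrm E\Big(\sum_{i=1}^nv_iS_i-k\Big)_+\le\mathrm E(S-k)_+\qquad(\|v\|_p\le1),\tag{10}$$
where the $S_i=\sum_jc_j\eta_{ij}$ are independent copies of $S$.

The sequence $c_j$ is nonincreasing, and $c_1+\dots+c_l=l^\kappa$ for $l\ge1$. Fix $N$, and let $\beta\in\mathbb R^{nN}$ list the numbers $v_ic_j$ with $j\le N$. Choose any $l$ of its entries, of which $l_i$ have first index $i$. By Hölder's inequality, their absolute values sum to at most
$$\sum_{i:\,l_i>0}|v_i|\,l_i^\kappa\le\|v\|_p\,l^\kappa\le c_1+\dots+c_l.\tag{11}$$

For $y\in\mathbb R^{nN}$, let $y^*$ be the decreasing rearrangement of its absolute values. Summation by parts and (11) give
$$\langle\beta,y\rangle\le\sum_l\beta_l^*y_l^*\le\sum_lc_ly_l^*.$$
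The right side is the support function of the convex hull of the signed permutations of $(c_1,\dots,c_{nN})$. So $\beta$ lies in this hull.

The function $b\mapsto\mathrm E(\sum_lb_l\eta_l-k)_+$ is convex and invariant under signed permutations. Its value at $\beta$ is therefore at most its value at $(c_1,\dots,c_{nN})$. Letting $N\to\infty$ and using convergence in $L^2$ gives (10).

*Part 2.* Suppose $f$ is sufficient, and let $v=2^{-1/p}(e_1+e_2)$.

First suppose $f$ is discontinuous, so that $a<\infty$ and $b=f(a-)>0$. Let $\phi$ be the indicator of $\{\max(x_1,x_2)\ge a\}$. Then $\mathrm E\phi(X)=0$ and $\mathrm E\phi(X+rv)=2^{1-1/p}br+o(r)$. Since $F(-a+r)=br+o(r)$, this contradicts (5) for small $r$.

Now suppose $f$ is continuous, with score $S$. Lemma 8 and (3) give $2^{-1/p}(S_1+S_2)\le_{\rm cx}S$. By iteration,
$$N^{-1/p}(S_1+\dots+S_N)\le_{\rm cx}S$$
for every power of two $N$. On the other hand, write $S_i=\eta_i|S_i|$ and condition on the signs. By Jensen's inequality,
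$$\mathrm E|S_1+\dots+S_N|\ge\mathrm E|S|\cdot\mathrm E|\eta_1+\dots+\eta_N|\ge\sqrt{N/2}\;\mathrm E|S|.$$
Since $\mathrm E|S|>0$, we get $N^{1/2-1/p}\le\sqrt2$ for all such $N$. This is false for $p>2$. ∎

### A.5 Proofs from Section 4.2

**Proof of Theorem 6.** *Part 1.* Let $f=f^{(p)}$ and $b=\kappa/\sqrt{1-2\kappa}$. We have $S\le m^\kappa+T$, where $T=\sum_{j>m}c_j\eta_j$. By Jensen's inequality,
$$\sum_{j>m}c_j^2\le\int_m^\infty\kappa^2x^{2\kappa-2}\,dx=b^2m^{2\kappa-1}=:\sigma^2.$$
Put $y=\sigma\sqrt{2m}=\sqrt2\,b\,m^\kappa$ and $k=m^\kappa+y$. For $p>1$, Hoeffding's inequality gives
$$\pi_f(k)\le\mathrm E(T-y)_+\le\frac{\sigma^2}{y}e^{-m}\le ke^{-m}.$$
For $p=1$ we have $\pi_f(k)=0$. By Lemma 7(b), $\delta_f(\epsilon,\epsilon/k)\le(e^\epsilon-1)e^{-m}\le\delta$. So, by Theorem 5, the scale $s=k\Delta/\epsilon$ is private.

Next we bound the variance of $Y\sim f$. Concavity and $I_f(1/2)=\mathrm E|S|/2$ give $I_f(u)\ge\mathrm E|S|\min(u,1-u)$. By (1), the quantiles of $Y$ are at most those of a Laplace variable of scale $1/\mathrm E|S|$ in absolute value. Therefore
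$$\mathrm EY^2\le\frac{2}{(\mathrm E|S|)^2}\le\frac{4}{\sum_jc_j^2}.$$
Since $c_j\ge\kappa j^{\kappa-1}$,
$$\sum_jc_j^2\ge1+\int_2^\infty\kappa^2x^{2\kappa-2}\,dx\ge1+b^2/2.$$
By the Cauchy–Schwarz inequality, $(1+\sqrt2b)^2\le5(1+b^2/2)$. Hence $s^2\mathrm EY^2\le20\,m^{2\kappa}\Delta^2/\epsilon^2$.

*Part 2.* Denote the supremum by $\omega^2$. Put
$$l=\min(n,m),\qquad N=\lceil l/(2\epsilon)\rceil,\qquad A=N\Delta l^{-1/p}.$$
Draw $x$ uniformly from $[-A,A]^n$. Some set $B$ of $l$ coordinates has total mean squared error at most $l\omega^2$. Fix the other coordinates of $x$ so that this bound also holds conditionally. By Markov's inequality, with probability at least $1/2$ over $x_B$ and $M$, the vector $M(x)_B$ lies in the Euclidean ball of radius $\sqrt{2l}\,\omega$ about $x_B$. This ball has volume $V\le(4\pi e\omega^2)^{l/2}$.

Each such $x$ is joined by $N$ neighboring steps to the input $x^0$ obtained by setting $x_B=0$. Iterate the privacy inequality along these steps, and average over $x_B$. This gives
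$$\frac12\le e^{N\epsilon}\Big(\frac{V}{(2A)^l}+\frac{\delta}{e^\epsilon-1}\Big).$$
Here $N\epsilon\le l/2+1$ and $\delta/(e^\epsilon-1)\le e^{1-m}$. So the second term contributes at most $e^{2-m/2}\le1/4$. It follows that
$$(4\pi e\omega^2)^{l/2}\ge\frac{(2A)^le^{-l/2}}{4e},$$
and hence $\omega^2\ge A^2/(16\pi e^4)$. The bound $A\ge\Delta l^{1-1/p}/(2\epsilon)$ completes the proof. ∎
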